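# Entropy bounds and merging with incomplete records

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent forecasts $x_t$ from the outcomes at a random set of earlier dates, drawn independently of the process, and uses a belief $Q$ in place of the true law $P$. We associate with each such record system a width $W_n$. For real-valued processes, $W_n$ is the best constant in the relative entropy bound on forecast errors, and we find the worst average error within a factor of two. Beliefs with a given grain of truth merge on average, uniformly, if and only if $W_n=o(n)$. The same condition characterizes the reputation bound in finite games with identified actions, when records may contain payoff-irrelevant signals. If an outcome of age $a$ is recalled independently with probability $\rho+ca^{-\gamma}$, with $\rho,c>0$, merging has a sharp threshold at $\gamma=1/2$, $c^2=2\rho(1-\rho)$. For $\gamma\ne1/2$, the answer is the same for binary processes.

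*AMS Classification:* 62C10; 62B10; 91A26; 94A62

*Keywords:* Bayesian learning; Merging; Limited records; Reputation; Entropy; Secret sharing

## 1. Introduction

A Bayesian whose belief $Q$ does not rule out the true law $P$ ends up making correct forecasts (Blackwell and Dubins, 1962). Gossner and Tomala (2008) measure the errors made along the way: over $n$ stages, the expected average error is at most $\sqrt{d(P_n\|Q_n)/2n}$, where $d$ is relative entropy. Bounds of this kind underlie the reputation theorem of Fudenberg and Levine (1992); see Sorin (1999) and Gossner (2011).

These results concern an observer who retains everything he has seen. Often each forecast rests on its own part of the past: a sample of reviews, the experience of some neighbors, a memory that fades. The present paper determines which patterns of observation preserve merging. We model them by random neighborhoods, as in social learning (Acemoglu et al., 2011), where the question is whether actions aggregate private signals. Reputation has been studied under particular patterns (Liu and Skrzypacz, 2014; Pei, 2023), and Sharan et al. (2018) compare forecasts from a recent window with forecasts from the whole past. We know of no earlier necessary and sufficient condition on the pattern for merging or for the reputation bound.

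Our condition uses a combinatorial quantity, the *width* $W_n$, which equals one under complete records. Section 3 proves the bound $\sqrt{W_n\,d(P_n\|Q_n)/2n}$ and finds the worst error of every record system within a factor of two. Section 4 characterizes the systems under which absolute continuity implies merging on average, and those under which a grain of truth implies it uniformly. The converses use secret sharing: the agent can compute the prediction of a false theory, but cannot check any of its past predictions.

Section 5 treats records that fade. If every past outcome is recalled independently with probability $\rho>0$, merging occurs at the usual speed. Raising this probability to $\rho+ca^{-\gamma}$ at age $a$ can destroy merging. It does so exactly when $\gamma<1/2$, or $\gamma=1/2$ and $c^2>2\rho(1-\rho)$. Section 6 shows that $W_n=o(n)$ is necessary and sufficient for the reputation bound, in a class of finite games with payoff-irrelevant signals.

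The upper bounds on errors hold for all outcome spaces. The general converses use real-valued outcomes, and Example 15 shows that a fixed finite set would not do. Two outcomes suffice in several cases, including fading records with $\gamma\neq1/2$.

## 2. Preliminaries

Outcomes lie in a standard Borel space $X$. Statements about all processes refer to $X=\mathbb R$, in which every such space embeds. Write $[n]=\{1,\dots,n\}$. For a finite set $S$ of dates, let $x_S=(x_s)_{s\in S}$, let $P_S$ be its law under $P$, and put $P_n=P_{[n]}$. We assume $P_n\ll Q_n$ for all $n$.

A *record system* specifies, for each $t$, the law of a random set $S_t\subset[t-1]$. Under both $P$ and $Q$, the set $S_t$ has this law and is independent of $(x_1,\dots,x_t)$. Agent $t$ observes $S_t$ and $x_{S_t}$. The agents may be distinct people or successive selves of one person. We write $\|p-q\|=\sup_A|p(A)-q(A)|$ and abbreviate $S\cup\{t\}$ to $S\cup t$.

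**Definition 1.** Let $p_t$ and $q_t$ be the conditional laws of $x_t$ given $(S_t,x_{S_t})$ under $P$ and $Q$. Set
$$e_t=\|p_t-q_t\|,\qquad d_t=d(p_t\|q_t),\qquad E_n(P,Q)=\frac1n\sum_{t=1}^n\mathbf E_P\,e_t .$$

The agent is thus compared with someone who knows $P$ and holds the same record. Under complete records, $E_n\to0$ is the almost weak merging on average of Gossner and Tomala (2008). Pinsker's inequality reads $e_t\le\sqrt{d_t/2}$.

A family $U$ of finite sets of dates is *increasing* if it contains all finite supersets of its members.

**Definition 2.** Agent $t$ is *pivotal* for an increasing family $U$ if $S_t\notin U$ and $S_t\cup t\in U$. Let $\operatorname{piv}_t(U)$ be the probability of this event. The *width* of the record system is
$$W_n=\max_U\sum_{t=1}^n\operatorname{piv}_t(U).$$

For deterministic records, define a partial order on agents by $s\prec t$ if $S_s\cup s\subset S_t$. This says that $t$ can recompute the forecast of $s$ and compare it with the outcome.

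**Proposition 3.** *For deterministic records, the members of a set of agents are all pivotal for a common increasing family if and only if the set is an antichain. Hence $W_n$ is the size of a largest antichain in $[n]$.*

**Proof.** If $s$ is pivotal for $U$ and $s\prec t$, then $S_t\in U$, so $t$ is not pivotal. Conversely, given an antichain $A$, take the finite supersets of the sets $S_s\cup s$, $s\in A$. □

By the theorem of Dilworth (1950), $W_n$ is then the least number of observers with perfect recall who could share the work of the first $n$ agents.

We use the following classical construction (Ito et al., 1987; Benaloh and Leichter, 1990).

**Lemma 4.** *Let $U$ be an increasing family of subsets of $[n]$ with $\emptyset\notin U$. A real random variable $K$ can be split into shares, one per date, by a random procedure that does not depend on its law, so that the shares in $S$ determine $K$ if $S\in U$ and are independent fair bits, independent of $K$, otherwise.*

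**Proof.** Encode $K$ in the group $\{0,1\}^{\mathbb N}$. Independently for each $A\in U$, draw $(K_{A,s})_{s\in A}$ uniformly among the tuples with sum $K$. Date $s$ receives $(K_{A,s})_{A\ni s}$. A set $S\in U$ holds the whole tuple indexed by $S$. A set $S\notin U$ misses a term of every tuple. □

## 3. Relative entropy and width

Let $\mathcal M(D)$ be the set of functions $f$ from subsets of $[n]$ to $[0,D]$ that are nondecreasing for inclusion and satisfy $f(\emptyset)=0$. Put $\Delta_tf=f(S_t\cup t)-f(S_t)$. Agent $t$ is pivotal for $\{f>u\}$ exactly when $f(S_t)\le u<f(S_t\cup t)$. Therefore
$$\sum_{t=1}^n\mathbf E\,\Delta_tf=\int_0^D\sum_{t=1}^n\operatorname{piv}_t(\{f>u\})\,\mathrm du\le DW_n. \tag{1}$$

**Proposition 5.** *For every record system,*
$$\sum_{t=1}^n\mathbf E_P\,d_t\le W_n\,d(P_n\|Q_n),\qquad E_n(P,Q)\le\sqrt{\frac{W_n\,d(P_n\|Q_n)}{2n}}.$$

**Proof.** Assume that $D=d(P_n\|Q_n)$ is finite. The function $f(S)=d(P_S\|Q_S)$ belongs to $\mathcal M(D)$, and the chain rule gives
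$$\mathbf E_P[d_t\mid S_t]=\Delta_tf. \tag{2}$$
Apply (1), then the inequalities of Pinsker and Jensen. □

The worst case can be identified for each record system. Define
$$\Gamma_n(D)=\max_{f\in\mathcal M(D)}\ \frac1n\sum_{t=1}^n\mathbf E\min\{1,\sqrt{\Delta_tf}\}.$$

**Theorem 6.** *Fix a record system, $n$ and $D>0$. With suprema over real-valued processes such that $d(P_n\|Q_n)\le D$,*
$$\sup\sum_{t=1}^n\mathbf E_P\,d_t=DW_n,\qquad \tfrac12\Gamma_n(D)\le\sup E_n(P,Q)\le\Gamma_n(D).$$

**Proof.** The upper bounds follow from Proposition 5 and from (2), which yields $\mathbf E_P[e_t\mid S_t]\le\min\{1,\sqrt{\Delta_tf/2}\}$.

For the lower bounds, take $f\in\mathcal M(D)$ with values $0=u_0<\dots<u_m$. Let $K_1,\dots,K_m$ be independent normal variables of variance one. The mean of $K_j$ is $0$ under $Q$ and $\sqrt{2(u_j-u_{j-1})}$ under $P$. Split each $K_j$ independently according to the family $\{f\ge u_j\}$, and let $x_t$ list the shares of date $t$.

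The record $x_S$ determines the $K_j$ with $u_j\le f(S)$ and is independent of the others. Given the former, its law is the same under $P$ and $Q$. So $\mathrm dP_S/\mathrm dQ_S$ is the product of their likelihood ratios, and $d(P_S\|Q_S)=f(S)$. Taking $f=D\mathbf 1_U$ with $U$ optimal proves the first assertion.

Next, $\mathrm dp_t/\mathrm dq_t$ is the likelihood ratio of the $K_j$ with $f(S_t)<u_j\le f(S_t\cup t)$. Hence $e_t$ is the variational distance between two normal vectors with identity covariance whose means are $\sqrt{2\Delta_tf}$ apart:
$$e_t=\operatorname{erf}\big(\tfrac12\sqrt{\Delta_tf}\big)\ge\tfrac12\min\{1,\sqrt{\Delta_tf}\}.$$
The inequality holds because $\operatorname{erf}$ is increasing and concave on $\mathbb R_+$ and $\operatorname{erf}(1/2)>1/2$. □

**Remark 7.** Realizing monotone set functions as relative entropies through secret sharing is due to Ibinson et al. (2007). The normal secrets above also make Pinsker's inequality tight, up to a constant and truncation at one, for all agents at once.

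**Example 8** *(Sampling).*

(i) Each past date is seen independently with probability $\rho>0$. For an increasing $U$, the numbers $v_t=\Pr(S_t\in U)$ satisfy $v_{t+1}=v_t+\rho\operatorname{piv}_t(U)$. Thus $W_n\le1/\rho$.

(ii) Each agent $t>k$ sees exactly $k$ dates. All these agents are pivotal for $\{S:|S|>k\}$, so $W_n\ge n-k$.

(iii) Agent $t$ sees each past date independently with probability $r_t=k/(t+k)$, so the sample size is asymptotically Poisson with mean $k\in\mathbb N$. By Pinsker's inequality and $d\le\chi^2$, the laws of $S_t$ and $S_{t+1}\cap[t-1]$ are within $\sqrt{k/2}/(t+k)$. Hence
$$v_{t+1}\ge v_t+r_{t+1}\operatorname{piv}_t(U)-\sqrt{k/2}/(t+k).$$
Dividing by $r_{t+1}$ and summing by parts gives $W_n\le(n+k+1)/k+n\sqrt{2/k}$. In the other direction, let $f(S)$ rise linearly from $0$ to $1$ as $|S|$ goes from $k$ to $k+\lceil\sqrt k\rceil$. The Poisson law gives this range a probability bounded below. For $D=1$, the worst long-run average error is therefore of order $k^{-1/4}$.

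## 4. Applications to merging theory

**Definition 9.** A record system has the *merging property* if $E_n(P,Q)\to0$ whenever $P\ll Q$. It has the *uniform merging property* if, for each $\lambda\in(0,1)$, $E_n(P,Q)\to0$ uniformly over the pairs with $Q\ge\lambda P$. Both properties range over real-valued processes.

**Theorem 10.**

(1) *The merging property holds if and only if $\frac1n\sum_{t\le n}\operatorname{piv}_t(U)\to0$ for every increasing family $U$.*

(2) *The uniform merging property holds if and only if $W_n=o(n)$.*

In particular, deterministic records have the merging property exactly when every antichain has density zero. For necessity, the event to be forecast can be the toss of a fair coin.

**Lemma 11.** *Let $U$ be increasing with $\emptyset\notin U$. There are two laws $P,P'$ of a process $x_t=(y_t,z_t)\in\{0,1\}\times\mathbb R$ with the following properties.*

(1) *The process $z$ has the same law under both. Under $P$, the $y_t$ are i.i.d. fair bits independent of $z$. Under $P'$, each $y_t$ is either a function of $(z_1,\dots,z_{t-1})$ or an independent fair bit.*

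(2) *For $Q=(P+P')/2$, the number $|q_t(y_t=1)-1/2|$ equals $1/4$ if $t$ is pivotal for $U$. Otherwise it is $0$ or at least $1/3$.*

**Proof.** If $\{t\}\in U$, set $K_t=0$. For the other dates $t$, draw independent fair bits $K_t$, and split each independently among the dates in $[t-1]$ according to $\{S:S\cup t\in U\}$. Let $z_s$ encode all the shares of date $s$. Under $P$, draw the $y_t$ as in (1). Under $P'$, set $y_t=K_t$. If $K_t$ has shares at all, the earlier signals determine it, so (1) holds.

Fix $S\subset[t-1]$. Given $z_S$, the key $K_s$ is known if $(S\cap[s-1])\cup s\in U$, and the remaining keys are independent fair bits. Let $V=\{s\in S:S\cap[s]\in U\}$. Then
$$\frac{\mathrm dP'_S}{\mathrm dP_S}=2^{|V|}\,\mathbf 1\{y_s=K_s\text{ for all }s\in V\}.$$
The set $V$ is empty exactly when $S\notin U$. So the posterior probability $\mu$ of $P'$ is $1/2$ when $S\notin U$, and is $0$ or at least $2/3$ when $S\in U$.

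If $S\cup t\notin U$, both laws predict a fair bit. If $S\cup t\in U$, the agent knows $K_t$ and assigns probability $(1+\mu)/2$ to $y_t=K_t$. □

**Proof of Theorem 10.** The pair in Lemma 11 satisfies $Q\ge P/2$ and
$$E_n(P,Q)\ge\frac1{4n}\sum_{t\le n}\operatorname{piv}_t(U).$$
This proves necessity in both parts. Sufficiency in part (2) follows from Proposition 5, since $Q\ge\lambda P$ implies $d(P_n\|Q_n)\le\ln(1/\lambda)$.

For sufficiency in part (1), suppose first that $D=\sup_nd(P_n\|Q_n)<\infty$. The families $\{S:d(P_S\|Q_S)>u\}$ do not depend on $n$. By Eqs. (1) and (2) and dominated convergence, $\frac1n\sum_{t\le n}\mathbf E_Pd_t\to0$, so $E_n\to0$.

Now let $P\ll Q$ and $\varepsilon\in(0,1)$. Choose $M$ such that $A=\{\mathrm dP/\mathrm dQ\le M\}$ has $P(A)\ge1-\varepsilon$, and let $\tilde P=P(\cdot\mid A)$. This law has bounded density with respect to both $P$ and $Q$. By the triangle inequality,
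$$E_n(P,Q)\le\varepsilon+E_n(\tilde P,P)+E_n(\tilde P,Q),$$
and the last two terms tend to zero by the first case. □

**Remark 12.** The uniform property implies the merging property, but not conversely. If the agents in $(2^j,2^{j+1}]$ see exactly $[2^j]$, all antichains are finite, while $W_n\ge n/2$ at powers of two.

The error bounds carry over to decisions. The proof of Theorem 16 in Gossner and Tomala (2008) applies agent by agent and bounds the average cost of learning by $4\|\pi\|E_n$ for a payoff function $\pi$. In Lemma 11, each pivotal agent loses $1/16$ under quadratic loss.

**Example 13** *(Forgetting).* Let records be deterministic with $S_{t+1}\subset S_t\cup t$. Call $t$ a forgetting date if the inclusion is strict. These dates form an antichain and cut time into chains. So both merging properties hold exactly when forgetting dates have density zero.

Two outcomes suffice for necessity. At a forgetting date $t$, pick a lost date $j(t)$. Under $P'$, set $x_t=x_{j(t)}$, or $x_t=0$ if $j(t)=t$, and toss a fair coin at other dates. No record contains two copies of one toss. If $P$ is fair coin tossing and $Q=(P+P')/2$, the posterior never moves, and $e_t=1/4$ at every forgetting date.

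**Example 14** *(A fixed random network).* Draw the $S_t$ independently as in Example 8(i) with $\rho=1/2$, then treat the realization as a deterministic system. Almost surely it lacks the merging property, even for a fair coin.

Indeed, let $P'$ impose $\sum_{s\in S_t\cup t}x_s=0\pmod 2$ at the dates $t=5j$, $j\ge j_0$, and toss a coin elsewhere. The record $x_{S_t}$ is uniform under $P'$ unless some nonempty sum of these equations is supported in $S_t$. At most $2^j$ sums have last date $5j$, and each is supported in $S_t$ with probability at most $(3/4)^{5j}\le4^{-j}$. So the exception has probability at most $2^{1-j_0}$. By Fatou's lemma and Markov's inequality, with probability at least $1-2^{2-j_0}$ it has lower frequency at most $1/2$ along the multiples of five. At the other constrained dates, $Q=(P+P')/2$ has error $1/4$. Almost surely, some $j_0$ works.

**Example 15** *(Finitely many outcomes can help).* For large $j$, let $M$ be the first $2j$ dates of the block $(2^j,2^{j+1}]$. Each later agent of the block sees the set $B_t$ of earlier dates of the block outside $M$, together with a $j$-element subset of $M$, different for each agent. These agents form an antichain of density one.

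Yet let $X$ be finite and $Q=\lambda P+(1-\lambda)P'$, and let $\theta$ indicate the component. In terms of mutual information under $Q$,
$$\lambda\,\mathbf E_Pd_t\le I(\theta;x_t\mid x_{S_t})\le I(\theta,x_M;x_t\mid x_{B_t}).$$
The right side sums to at most $\ln2+2j\ln|X|$ over the block, so $E_n\to0$. The argument is of the kind used by Csirmaz (1997) to bound the size of shares.

## 5. Fading records

A record system is *fading* if the events $\{s\in S_t\}$, $s<t$, are independent, with probabilities $r(s,t)\in(0,1)$ that are nonincreasing in $t$.

### 5.1. Estimating the width

For fading systems, the maximum over families can be replaced by an explicit statistic. For $t\le n$ and $S$ in the support of $S_t$, define
$$R_{t,n}(S)=\sum_{T=t+1}^n\frac{\Pr(S_T\cap[t]=S\cup t)}{\Pr(S_t=S)},\qquad G_n(M)=\sum_{t=1}^n\Pr\big(R_{t,n}(S_t)\le M\big).$$
The number $R_{t,n}$ measures how often the experience of agent $t$ is replayed in later records.

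**Proposition 16.** *For every record system and integer $M\ge1$, $W_n\le G_n(M)+n/M$. For fading systems, also $W_n\ge G_n(M)/4M$. A fading system therefore has the uniform merging property if and only if $G_n(M)=o(n)$ for every $M$.*

**Proof.** Fix $U$ and $T\le n$. The increasing sequence $(S_T\cap[t])_t$ enters $U$ at most once. Taking expectations and summing over $T$ gives
$$\sum_{t\le n}\mathbf E\big[R_{t,n}(S_t)\,\mathbf 1\{t\text{ is pivotal}\}\big]\le n.$$
Separating the cases $R_{t,n}\le M$ and $R_{t,n}>M$ proves the upper bound.

In a fading system, the term of index $T$ in $R_{t,n}(S)$ is
$$r(t,T)\prod_{s\in S}\frac{r(s,T)}{r(s,t)}\prod_{s\in[t-1]\setminus S}\frac{1-r(s,T)}{1-r(s,t)},$$
which is nonincreasing in $S$. So the function
$$g(S)=\#\{t\in S:R_{t,n}(S\cap[t-1])\le M\}$$
is nondecreasing. Moreover,
$$\sum_{T\le n}\mathbf E\,g(S_T)=\sum_{t\le n}\mathbf E\big[R_{t,n}(S_t)\mathbf 1\{R_{t,n}(S_t)\le M\}\big]\le MG_n(M).$$
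Let $f=\min\{g,2M\}$. Then $\Delta_tf=1$ whenever $R_{t,n}(S_t)\le M$ and $g(S_t)<2M$. By Markov's inequality, $\sum_t\mathbf E\,\Delta_tf\ge G_n(M)/2$. Now apply (1). □

### 5.2. A sharp threshold

In the rest of this section, an outcome of age $a=t-s$ is recalled independently with probability
$$\rho_a=\rho+ca^{-\gamma},\qquad \rho\ge0,\quad c,\gamma>0,\quad\rho+c<1. \tag{3}$$

**Theorem 17.** *Under (3), the merging property and the uniform merging property are both equivalent to the following condition: $\rho>0$, and either $\gamma>1/2$, or $\gamma=1/2$ and $c^2\le2\rho(1-\rho)$.*

**Proof.** Failure for $\rho=0$ and for $\gamma<1/2$ is proved in Theorem 19. Assume $\rho>0$ and $\gamma\ge1/2$, and put $\sigma^2=\rho(1-\rho)$.

*Sufficiency.* Let $(\xi_a)_{a\ge1}$ be independent Bernoulli variables with means $\rho_a$. For $h\ge1$, let $k_{a,h}$ be the relative entropy of the Bernoulli law $\rho_a$ with respect to $\rho_{a+h}$, and let $\beta_{a,h}=\operatorname{logit}\rho_a-\operatorname{logit}\rho_{a+h}$. Then $R_{t,n}(S_t)$ has the law of $\sum_{h\le n-t}\rho_h\Lambda_h^{(t)}$, where
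$$\ln\Lambda_h^{(t)}=-\sum_{a<t}k_{a,h}-\sum_{a<t}\beta_{a,h}(\xi_a-\rho_a).$$
For fixed $h$, the differences $\delta_{a,h}=\rho_a-\rho_{a+h}$ are summable in $a$. So the two sums converge as $t\to\infty$, to limits $J_h$ and $B_h$. Put $\Lambda_h=e^{-J_h-B_h}$.

It suffices to show that $\sum_h\Lambda_h=\infty$ almost surely. Indeed, a fixed finite number of terms of $\rho\sum_h\Lambda_h$ then exceeds $M$ with probability close to one. Hence $\Pr(R_{t,n}(S_t)\le M)\to0$ as $t$ and $n-t$ grow, and Proposition 16 applies.

Both $J_h$ and $\operatorname{Var}B_h$ are of order $\sum_a\delta_{a,h}^2$. If $\gamma>1/2$, this sum is bounded in $h$. If $\gamma=1/2$, then $\delta_{a,h}^2=c^2/a+O((ah)^{-1/2})$ for $a\le h$, and $\delta_{a,h}^2=O(h^2a^{-3})$ for $a>h$. So the sum is $c^2\ln h+O(1)$. Since $k_{a,h}=\delta_{a,h}^2/2\sigma^2+O(a^{-3/2})$,
$$J_h=\frac{c^2}{2\sigma^2}\ln h+O(1)\le\ln h+O(1).$$
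Also, $B_h$ is a sum of independent, centered, uniformly bounded terms whose total variance diverges. By the central limit theorem, $\Pr(B_h\le-C)\to1/2$ for every $C$.

In either case, for every $H$ and all large $m$,
$$\Pr(\Lambda_h\ge H/m)\ge1/3\qquad(m<h\le2m).$$
With probability at least $1/6$, at least $m/6$ of these $m$ events occur. Thus $\Pr(\sum_h\Lambda_h\ge H/6)\ge1/6$ for every $H$, and the series diverges with probability at least $1/6$. Changing finitely many $\xi_a$ multiplies the $\Lambda_h$ by factors bounded away from zero and infinity, uniformly in $h$. Divergence is therefore a tail event and has probability one.

*Necessity.* Let $\gamma=1/2$ and $c^2>2\sigma^2$. Choose $b\in(0,c)$ with $\kappa=b^2/2\sigma^2>1$. Put $H_L=\sum_{a\le L}1/a$ and
$$Y_L=\sum_{a\le L}\frac{\xi_a-\rho}{\sqrt a}.$$
When $\xi_a$ has mean $\rho_a$, Kolmogorov's strong law gives $Y_L/H_L\to c$, because $\sum_a1/(aH_a^2)<\infty$. Fix $C$ such that, with probability at least $3/4$, $Y_L\ge bH_L-C$ for all $L$.

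Say that a date $s$ is *fresh in* $S$ if these inequalities hold for all $L<s$ with $\xi_a=\mathbf 1\{s-a\in S\}$. Freshness is preserved when $S$ grows, and $t$ is fresh in $S_t$ with probability at least $3/4$.

For $s=t-h<t$ and $S=S_t$, the variable $\xi_a$ has mean $\rho_{a+h}$ instead. For fixed $\eta>0$ and $L<\min\{s,h\}$,
$$\ln\mathbf Ee^{\eta Y_L}\le\sum_{a\le L}\Big(\frac{\eta c}{\sqrt{ah}}+\frac{\eta^2\sigma^2}{2a}+O(a^{-3/2})\Big)=\frac{\eta^2\sigma^2}2H_L+O(1).$$
Take $\eta=b/\sigma^2$ and $L=\min\{s,h\}-1$. Markov's inequality gives a constant $C'$ such that
$$\Pr(s\text{ is fresh in }S_t)\le C'\min\{s,t-s\}^{-\kappa}.$$

Let $U$ consist of the finite sets $S$ that contain a multiple of $m$ which is fresh in $S$. This family is increasing. If $t$ is a multiple of $m$, then $\Pr(S_t\cup t\in U)\ge3/4$, while
$$\Pr(S_t\in U)\le2C'\sum_{j\ge1}(jm)^{-\kappa}\le1/4$$
for $m$ large. So $\operatorname{piv}_t(U)\ge1/2$ at all multiples of $m$, and Theorem 10 applies. □

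**Remark 18.** The series $\sum_h\Lambda_h$ is analogous to Hopf's series for the conservativity of a nonsingular shift. A transition in $c$ for Bernoulli shifts with marginals $\rho+c/\sqrt a$ appears in Kosloff and Soo (2022).

### 5.3. The binary case

Lemma 11 stores infinitely many bits at each date. Away from $\gamma=1/2$, one bit per date is enough.

**Theorem 19.** *Under (3), suppose that $\rho=0$ or $\gamma<1/2$. There are laws $P,Q$ on $\{0,1\}^\infty$ with $Q\ge P/2$ and $\liminf_nE_n(P,Q)>0$.*

The proof uses a form of the wiretap codes of Ozarow and Wyner (1984). When a key is encoded in random bits, call a set of positions *revealing* if its bits determine the key, and *hiding* if they are independent of it.

**Lemma 20.** *Let $0\le\alpha<\beta\le1$, $g=(\beta-\alpha)N$, $k\le g/8$ and $\varepsilon=2e^{-g^2/8N}+3\cdot2^{-g/8}$. A uniform $k$-bit key can be encoded in $N$ random bits so that the following holds when positions are observed independently. If all observation probabilities are at least $\beta$, the observed set is revealing with probability at least $1-\varepsilon$. If all are at most $\alpha$, it is hiding with probability at least $1-\varepsilon$.*

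**Proof.** Append $m=\lfloor(\alpha+\beta)N/2\rfloor$ fair bits to the key and multiply by an $N\times(k+m)$ matrix over $\mathbb F_2$. A set $I$ is revealing if its rows have rank $k+m$. It is hiding if its rows, restricted to the last $m$ columns, are linearly independent. For a uniform matrix, these conditions fail with probabilities at most $2^{k+m-|I|}$ and $2^{|I|-m}$.

By Hoeffding's inequality, $|I|\ge\beta N-g/4$ at observation rate $\beta$, and $|I|\le\alpha N+g/4$ at rate $\alpha$, each except with probability $e^{-g^2/8N}$. So the sum of the two failure probabilities is at most $\varepsilon$ on average, hence for some matrix. Monotonicity in $I$ covers the other observation probabilities. □

**Proof of Theorem 19.** We take $Q=(P+P')/2$ and choose an arithmetic progression of *test dates*, whose outcomes are independent fair bits under $P$. It suffices that, at each test date $t$ and with probability bounded away from zero, $S_t$ has the property

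$$x_{S_t}\text{ has the same law under }P\text{ and }P',\text{ and determines }x_t\text{ under }P'. \tag{4}$$

Indeed, (4) implies $e_t=1/4$.

*The case $\rho=0$.* Take integers $m>k>1/\gamma$. The test dates are the multiples of $m$, and $P$ is fair coin tossing. Under $P'$, the outcome at a test date is instead the parity of the $k$ preceding outcomes. At a test date, the agent sees these with probability $\rho_1\cdots\rho_k$. He sees all $k+1$ dates of some earlier test with probability at most $\sum_j\rho_{jm}^k$, which is smaller for $m$ large. If the first event occurs and the second does not, (4) holds.

*The case $\gamma<1/2$: construction.* Let $L_0$ be a large power of two and $L_j=L_{j-1}^4$. The *$j$-blocks* are the intervals $(iL_j,(i+1)L_j]$, $i\ge0$. The children of a $j$-block are the $(j-1)$-blocks inside it.

For $j\ge1$, each $j$-block except the first receives an independent *key*: a uniform polynomial of degree at most seven over the field with $2^{L_{j-1}}$ elements. Assign distinct field elements to its $L_{j-1}^3$ children. The value of the polynomial at a child gives one *pad bit* for each date of that child. The pad bits of any eight children are jointly uniform.

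The key has $8L_{j-1}=8L_j^{1/4}$ bits. Encode it by Lemma 20, with $\alpha=\rho_{3L_j}$ and $\beta=\rho_{2L_j}$, in the outcomes at the dates of the *preceding* $j$-block that are congruent to $2^j$ modulo $2^{j+1}$. There are $N_j=L_j/2^{j+1}$ such dates, and each even date is used for exactly one key. Since $2^j\le\log_2L_j$, there is a constant $c_1>0$ with
$$g_j\ge c_1\frac{L_j^{1-\gamma}}{\ln L_j},\qquad\frac{g_j^2}{N_j}\ge c_1\frac{L_j^{1-2\gamma}}{\ln L_j}.$$
For $L_0$ large, the lemma therefore applies at every level, with $\varepsilon_j\le L_j^{-9}$.

The even dates are generated in this way under both laws. Under $P$, the odd dates carry independent fair bits. The law $P'$ differs only at the test dates $1+5iL_1$, $i\ge1$. There the outcome is the sum modulo two of the pad bits of that date, over the finitely many blocks with a key that contain it.

*Good blocks.* Fix a test date $t$. The key of a $j$-block containing $t$ is stored at ages at most $2L_j$. So $S_t$ reveals all these keys except with probability $\sum_j\varepsilon_j$.

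For $j\ge1$, call $(iL_j,(i+1)L_j]$ *old* if $i\ge1$ and $iL_j\le t-3L_j$. Its key is stored at ages at least $3L_j$, so it is hidden except with probability $\varepsilon_j$. For $j\ge2$, the children of an old $j$-block are old.

Call an old $1$-block *good* if its key is hidden. For $j\ge2$, call an old $j$-block good if its key is hidden and all but at most eight of its children are good. Different keys use disjoint dates, so the children are good independently of each other. By induction, an old $j$-block fails to be good with probability at most $L_j^{-8}$, because
$$\varepsilon_j+\big(L_j\,L_{j-1}^{-8}\big)^9\le2L_j^{-9}\le L_j^{-8}.$$

Each earlier test date lies in an old $1$-block, hence in a maximal old block. A maximal old $j$-block is a child of one of the at most four $(j+1)$-blocks that begin before $t$ and are not old. So all maximal old blocks are good, and all keys needed for $x_t$ are revealed, except with probability at most
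$$\sum_{j\ge1}\big(4L_{j+1}L_j^{-8}+\varepsilon_j\big)\le1/2.$$

*Verification of (4).* Fix such a set $S_t$ and condition on the outcomes at its even dates. The keys remain independent, and the hidden ones remain uniform. For an old $j$-block $B$, let $V_B$ list, for each test date in $B$, the sum of its pad bits of levels at most $j$.

We claim that $V_B$ is uniform if $B$ is good. For $j=1$ this holds because $B$ contains at most one test date. For $j\ge2$, the key of $B$ makes the coordinates in the at most eight bad children jointly uniform. The vectors of the good children are uniform by induction, and are independent of each other, of that key, and of the vectors of the bad children. The claim follows.

The vectors of the maximal old blocks are independent of each other and of the keys of their ancestors. So under $P'$ the outcomes at earlier test dates are conditionally independent fair bits, as they are under $P$. The revealed keys determine $x_t$ under $P'$, and (4) holds. □

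We do not know whether finitely many outcomes suffice when $\gamma=1/2$, $\rho>0$ and $c^2>2\rho(1-\rho)$.

## 6. Bound on the value of a reputation

A long-run player with discount factor $\delta$ faces one short-run player at each date. They simultaneously choose $a_t\in A$ and $b_t\in B$, where $A$ and $B$ are finite, and receive $u(a_t,b_t)$ and $w(a_t,b_t)$. A signal $y_t$ is drawn from a finite set with law $\varphi(a_t)$. Actions are *identified*: the vectors $\varphi(a)$ are linearly independent. There is also an exogenous real-valued process $(z_t)$, of arbitrary known law, which does not enter payoffs.

The record of date $t$ is $x_t=(y_t,z_t)$. Short-run player $t$ privately draws $S_t$, independently of everything else, and observes $x_{S_t}$. The long-run player observes past actions and records. With probability $\lambda\in(0,1)$, independently of $z$, he is committed to i.i.d. play of a mixed action $\alpha$. Otherwise he is *normal* and maximizes his normalized discounted payoff.

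Let $\underline u(\alpha)$ be the minimum of $u(\alpha,b)$ over the best responses $b$ to $\alpha$. A record system *sustains reputations* if, in every such game and for every $\varepsilon>0$, the normal type obtains at least $\underline u(\alpha)-\varepsilon$ in all Nash equilibria once $\delta$ is close enough to one.

**Theorem 21.** *A record system sustains reputations if and only if $W_n=o(n)$. For any record system, every equilibrium gives the normal type at least*
$$\underline u(\alpha)-C\ln(1/\lambda)\,(1-\delta)^2\sum_{n\ge1}\delta^{n-1}W_n, \tag{5}$$
*where $C$ depends only on $u,w,\varphi$ and $\alpha$.*

**Proof.** For the bound we follow Gossner (2011), with Proposition 5 in place of the chain rule. Let $Q$ be the equilibrium law of the records and $P$ their law under i.i.d. play of $\alpha$. Then $Q\ge\lambda P$.

By identification and finiteness of $B$, there is $\varepsilon_0>0$ such that $\|\varphi(\alpha')-\varphi(\alpha)\|\le\varepsilon_0$ makes every best response to $\alpha'$ a best response to $\alpha$. If the normal type imitates the commitment type, his expected payoff at date $t$ is therefore at least
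$$\underline u(\alpha)-2\|u\|P(e_t>\varepsilon_0)\ge\underline u(\alpha)-\frac{\|u\|}{\varepsilon_0^2}\,\mathbf E_Pd_t,$$
where $\|u\|=\max|u|$. Proposition 5 gives $\sum_{t\le n}\mathbf E_Pd_t\le W_n\ln(1/\lambda)$. Summation by parts yields (5), whose last term vanishes as $\delta\to1$ if $W_n=o(n)$.

Conversely, suppose that $W_n\ge\eta n$ for some $\eta>0$ and infinitely many $n$. Let $U^n$ attain $W_n$. Let $z$ encode independent copies, one for each $n$, of the process that Lemma 11 associates with $U^n$.

Take $A=\{0,1\}$, $y_t=a_t$, $\lambda=1/2$ and $\alpha$ uniform. Let
$$B=\{\tfrac16,\tfrac14,\tfrac12,\tfrac34,\tfrac56\},\qquad w(a,b)=-(a-b)^2,\qquad u(a,b)=\mathbf 1\big\{b\notin\{\tfrac14,\tfrac34\}\big\}.$$
This game does not depend on $n$ or $\delta$, and $\underline u(\alpha)=1$.

Fix $n$. Let the normal type play according to the law $P'$ of Lemma 11 for $U^n$, which is feasible by part (1) of that lemma. Each short-run player best responds by choosing the point of $B$ nearest to his forecast. By part (2), this point lies in $\{1/4,3/4\}$ exactly when he is pivotal for $U^n$. This holds after every sequence of actions, since the commitment type gives all of them positive probability.

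Every strategy of the normal type thus earns
$$1-(1-\delta)\sum_{t\ge1}\delta^{t-1}\operatorname{piv}_t(U^n),$$
so the profile is an equilibrium. For $\delta=1-1/n$, the payoff is at most $1-W_n/(en)$. It is therefore at most $1-\eta/e$ along a sequence of discount factors tending to one. □

**Remark 22.** Reputation requires the uniform form of merging because the equilibrium belief changes with $\delta$. When $W_n\neq o(n)$, Theorem 21 exhibits one game in which the bound fails. It may still hold in others.
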